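# On Stochastic Gradient-Play near Chaotic Saddles in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient-play is known to avoid strict saddle points and linearly unstable cycles. We determine when it also avoids chaotic saddles such as Smale horseshoes. Let $\mu$ be the modulus of continuity of the second derivatives of the costs, and let $\gamma_t$ be regularly decreasing step-sizes. All saddle sets with a dominant unstable direction are avoided almost surely, in all games with this modulus, if and only if
$$\liminf_{t\to\infty}\ \frac{\int_{\gamma_t}^1\mu(r)\,dr/r}{\log\sum_{s<t}\gamma_s}=0 .$$
For the class of all $C^2$ costs, the exact condition is that $\sum_t\gamma_t^{1+\delta}=\infty$ for some $\delta>0$. In particular, there is a three-player $C^2$ game whose attractors are all Nash equilibria, but in which gradient-play with step-sizes $1/t$ and Gaussian noise converges to an unstable horseshoe with positive probability from every initial point. If the step-sizes satisfy only the Robbins–Monro conditions, such capture can occur even with $C^\infty$ costs.

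## 1. Introduction

Learning algorithms that share an environment often follow noisy gradients of competing objectives. Their long-run behavior is usually predicted by listing the attractors of an associated differential equation. The other invariant sets are discarded, on the grounds that noise will eventually push the agents away from them.

Mazumdar, Ratliff, and Sastry [1] developed this approach for continuous games. For $C^2$ costs, Robbins–Monro step-sizes, and noise that excites every direction, they state that gradient-play avoids strict saddle points and linearly unstable cycles. They conclude that in Morse–Smale games it converges to a stable equilibrium or cycle. They also observe that game dynamics need not be gradient flows, and that three scalar players suffice for chaos.

Chaotic dynamics have a third kind of unstable limit set, the *chaotic saddle*, of which Smale's horseshoe is the standard example. This raises two questions.

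**Q1.** *Do the hypotheses of [1] also rule out convergence to chaotic saddles?*

**Q2.** *If not, which costs and step-sizes do?*

We answer **Q1** in the negative. For saddle sets with a dominant unstable direction and regular step-sizes, we answer **Q2** with a necessary and sufficient condition.

### 1.1 Related Work

Non-convergence of stochastic approximation to unstable equilibria goes back to Pemantle [2] and Brandière and Duflo [3]. Benaïm and Hirsch [4] treated unstable cycles. Later work covers manifolds of saddle points [8], min-max algorithms [9], and degenerate noise [10].

The most general results we know for other unstable sets are Benaïm's [6, Theorem 9.1] and its extension by Raimond and Tarrès [7, Theorem 2.3.1]. Both require the set to lie in a locally invariant submanifold transverse to the unstable directions. A horseshoe contains arbitrarily close points on a single unstable curve, so it lies in no such submanifold.

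Without noise, Bowen and Ruelle [12] showed that a non-attracting basic set of a $C^2$ flow attracts a set of measure zero; see [13] for partially hyperbolic sets. Bowen [11] constructed a $C^1$ horseshoe of positive measure, and our main example is built on his construction. The volume of the basin does not settle our question, however. The same horseshoe will capture the agents under step-sizes $1/t$ and be avoided under $t^{-0.99}$.

### 1.2 Contributions and Organization

Section 2 fixes the model. Section 3 defines strict saddle sets and constructs games that contain a horseshoe although all their attractors are Nash equilibria. Section 4 gives the avoidance theorem, the matching capture theorem, and their consequences. Section 5 discusses what remains open. Full proofs are in Appendix A.

## 2. Preliminaries

Each agent $i$ in a finite set $\mathcal I$ controls $x_i\in\mathbb R^{m_i}$ and has a cost $f_i\in C^2(\mathbb R^m)$, where $m=\sum_i m_i$. Let $\omega=(D_if_i)_{i\in\mathcal I}$, and let $\varphi_s$ be the flow of $\dot x=-\omega(x)$. A point $x$ is a *differential Nash equilibrium* if $\omega(x)=0$ and $D_i^2f_i(x)\succ0$ for every $i$. Stochastic gradient-play is the recursion
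$$x_{t+1}=x_t-\gamma_t\big(\omega(x_t)+w_{t+1}\big),\tag{1}$$
adapted to a filtration $(\mathcal F_t)$. We write $\tau_t=\sum_{s<t}\gamma_s$, and $d(\cdot,\cdot)$ denotes Euclidean distance.

**Assumption 1.** There are $\sigma,b>0$ such that, for all $t$ and all unit vectors $e\in\mathbb R^m$,
$$\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[|w_{t+1}|^2\mid\mathcal F_t]\le\sigma^2,\qquad \mathbb E[(w_{t+1}\cdot e)^+\mid\mathcal F_t]\ge b .$$

In [1] the last condition is imposed agent by agent. When the agents' errors are conditionally independent, that version implies ours by Jensen's inequality.

**Assumption 2.** The step-sizes are positive, tend to zero, and satisfy $0\le 1/\gamma_{t+1}-1/\gamma_t\le B$ for some $B$ and all large $t$.

This implies $\tau_t\to\infty$. It covers $ct^{-\eta}$ for $0<\eta\le1$, as well as $(\log t)^p/t$ for $p>0$.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\mu\not\equiv0$ on $[0,\infty)$ with $\mu(0)=0$. A function $f$ is of class $C^{2,\mu}$ if it is $C^2$ and, on each compact set, $\|D^2f(x)-D^2f(y)\|\le C\mu(|x-y|)$ for some $C$. For $0<r\le 1$ we set
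$$I(r)=\int_r^1\frac{\mu(s)}{s}\,ds .$$

The function $s\mapsto I(e^{-s})$ is concave, vanishes at $0$, and has slope tending to zero. Hence
$$I(r^c)\ge c\,I(r)\quad(0<c\le1),\qquad I(r)=o(\log(1/r))\quad(r\to0).\tag{2}$$

## 3. Linking Games and Chaotic Saddles

### 3.1 Strict saddle sets

**Definition 2.** A compact invariant set $\Lambda$ is a *strict saddle set* if there is a continuous $D\varphi$-invariant splitting $\mathbb R^m=E(x)\oplus F(x)$ over $\Lambda$, with $\dim E=1$, such that:

1. for some $c,\lambda>0$, all $x\in\Lambda$, and all $s\ge0$,
$$\|D\varphi_s|_{E(x)}\|\ge ce^{\lambda s}\max\{1,\|D\varphi_s|_{F(x)}\|\};$$
2. no unit-speed $C^1$ curve $\mathbb R\to\Lambda$ is everywhere tangent to $E$.

Thus one direction expands faster than all others, and it cannot be followed forever within $\Lambda$. The bundle $F$ may contain neutral or more weakly expanding directions.

An *attractor* is an asymptotically stable compact set that is the limit set of one of its points. A *basic set* is a compact, locally maximal hyperbolic set without equilibria that has a dense orbit and dense periodic orbits.

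**Proposition 3.** *A basic set with one-dimensional unstable bundle is either an attractor or a strict saddle set.*

*Proof.* Take $E$ to be the unstable bundle and $F$ the sum of the stable and flow directions. Condition 1 holds. Compact arcs in $\Lambda$ tangent to $E$ shrink exponentially in backward time, so they lie in strong unstable manifolds. If condition 2 fails, $\Lambda$ therefore contains a local strong unstable manifold. It is then an attractor by fact (F1) of Appendix A.6. ∎

### 3.2 Games with a horseshoe and only Nash attractors

Let $h:\mathbb R\to\mathbb R$ be an odd $C^1$ function with
$$2\le h'\le6,\qquad h(1)=3,\qquad |h'(u)-h'(u')|\le C\mu(|u-u'|).\tag{3}$$
Put $h_\pm=h\mp2$. The inverses $h_\pm^{-1}$ are $\tfrac12$-Lipschitz and map $[-1,1]$ onto disjoint subintervals $J_\pm$. Let $K$ be the Cantor set with $K=h_+^{-1}K\cup h_-^{-1}K$. Let $K'\subset[-\frac83,\frac83]$ be the Cantor set generated in the same way by the contractions $v\mapsto v/4\pm2$.

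**Proposition 4.** *For each such $h$ there is a game with three scalar players and $C^{2,\mu}$ costs such that:*

1. *its dynamics contain a horseshoe $\Lambda$ with cross-section $K\times K'$, and $\Lambda$ is a strict saddle set;*
2. *every attractor is a differential Nash equilibrium;*
3. *$\omega(x)=x$ outside a ball.*

*If $h$ is $C^\infty$, so are the costs.*

We describe the game near $\Lambda$ here and complete it in Appendix A.1. Use coordinates $(u,v,\theta)$, with $\theta\in\mathbb R/\mathbb Z$, in which player 1 controls $u$ and players 2 and 3 control the two entries of $(10+v)(\cos2\pi\theta,\sin2\pi\theta)$.

Write $H(u)=h(u)-u$. For $\lambda$ in a neighborhood of $[0,1]$, let $\hat u(\lambda,u)$ solve $u=\hat u+\lambda H(\hat u)$, and define
$$\Psi(\lambda,u)=\int_0^{\hat u}H+\frac\lambda2H(\hat u)^2 .$$
Differentiation gives $\partial_u\Psi=H(\hat u)$ and $\partial_\lambda\Psi=-H(\hat u)^2/2$. Both are $C^1$ with derivatives of modulus $O(\mu)$, so $\Psi\in C^{2,\mu}$.

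Fix a smooth function $S$ with $S(r)=\pm2$ for $\pm r\ge\frac12$. For $i=1,2,3$, fix a smooth nondecreasing $\lambda_i$ equal to $0$ on $[0,\frac i5]$ and to $1$ on $[\frac{i+1}5,1]$. Consider
$$
\begin{aligned}
\dot u&=\lambda_1'(\theta)\,\partial_u\Psi(\lambda_1(\theta),u)-\lambda_3'(\theta)S(v),\\
\dot v&=-(\log4)\,\lambda_1'(\theta)\,v+\lambda_2'(\theta)S(u),\\
\dot\theta&=1 .
\end{aligned}\tag{4}
$$
The first equation is gradient descent on the $C^{2,\mu}$ cost
$$f_1=-\lambda_1'(\theta)\Psi(\lambda_1(\theta),u)+\lambda_3'(\theta)S(v)u .$$
The other two equations are smooth.

One turn applies $(u,v)\mapsto(h(u),v/4)$, then adds $S(u)$ to $v$, and then subtracts $S(v)$ from $u$. Both $u$ and $v$ are constant while $|\theta|\le\frac15$. For such $\theta$, for $|v|\le4$, and for $u$ in a neighborhood of $J_\pm$, the time-one map preserves $\theta$ and acts by
$$P(u,v)=(h_\pm(u),\ v/4\pm2).\tag{5}$$

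Let $\Lambda$ be the union of the orbits through $K\times K'\times\{0\}$. By (5) it is a hyperbolic horseshoe. Its unstable direction is everywhere the $u$-axis, so a complete tangent curve would be a straight line. Hence $\Lambda$ is a strict saddle set.

Let $-\omega^0$ be the field (4) multiplied by a fixed smooth cutoff that equals one for $|u|,|v|\le7$ and is supported in $|u|,|v|\le8$. The bounds on $|\omega^0|$ and $\|D\omega^0\|$ do not depend on $h$.

## 4. Convergence of Stochastic Gradient-Play

### 4.1 Regular Step-Sizes

The behavior of (1) near strict saddle sets is governed by the condition
$$\liminf_{t\to\infty}\frac{I(\gamma_t)}{\log\tau_t}=0.\tag{$\star$}$$

**Theorem 5.** *Suppose Assumptions 1 and 2 and $(\star)$ hold. If $\Lambda$ is a strict saddle set and the costs are $C^{2,\mu}$ near $\Lambda$, then*
$$\mathbb P\big(d(x_t,\Lambda)\to0\big)=0 .$$

**Theorem 6.** *Fix $\sigma,b>0$, a modulus $\mu$, and step-sizes satisfying Assumption 2. If $(\star)$ fails, one of the $C^{2,\mu}$ games of Proposition 4 has the following property. For every $\delta>0$ there are a time $t_*$ and an open ball $O$ such that*
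$$\mathbb P\big(d(x_t,\Lambda)\to0\mid\mathcal F_{t_*}\big)\ge1-\delta\quad\text{on }\{x_{t_*}\in O\}$$
*for every noise process satisfying Assumption 1 with constants $\sigma,b$. In particular, if such a process is i.i.d. Gaussian, the iterates converge to $\Lambda$ with positive probability from every initial point.*

*Proof sketch.* Over one unit of the time $\tau$, noise displaces the agents by about $\sqrt{\gamma_t}$. Within that distance there is an orbit that leaves a neighborhood of $\Lambda$. A distortion estimate shows that, once the agents have followed this orbit for $O(1+I(\gamma_t))$ units of time, later noise is unlikely to prevent their escape. Following it for that long has probability at least $\exp(-O(1+I(\gamma_t)))$, and $(\star)$ provides enough attempts.

When $(\star)$ fails, the modulus allows the gaps of $K$ to shrink so quickly that the probabilities of falling through them are summable. The complete proofs are in Appendices A.2–A.4.

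**Corollary 7.** *Let the step-sizes satisfy Assumption 2. Say that avoidance holds for a class of games if every strict saddle set of every game in the class is avoided almost surely, for every noise satisfying Assumption 1.*

1. *Avoidance holds for $C^2$ games if and only if $\sum_t\gamma_t^{1+\delta}=\infty$ for some $\delta>0$.*
2. *Avoidance always holds for games with locally Hölder second derivatives.*
3. *For $\gamma_t=c/t$, avoidance holds for $C^{2,\mu}$ games if $\mu(r)=o(1/\log(1/r))$. It fails if $\mu(r)=1/\log(1/r)$ near $0$.*

In dimension three, Theorem 5 extends the convergence guarantee for Morse–Smale games to games with hyperbolic chaos.

**Corollary 8.** *Consider a $C^3$ game on $\mathbb R^3$ with Lipschitz $\omega$, whose chain recurrent set is a finite disjoint union of hyperbolic equilibria and basic sets. Let $\gamma_t=ct^{-\eta}$ with $\frac12<\eta\le1$. Suppose the noise is uniformly bounded and satisfies Assumption 1, and the iterates are almost surely bounded. Then their limit set almost surely lies in an attractor.*

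### 4.2 General Robbins–Monro Step-Sizes

The step-sizes in [1] need only satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. In that generality, even infinitely differentiable costs do not suffice.

**Proposition 9.** *There are a $C^\infty$ game as in Proposition 4, deterministic step-sizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, and noise satisfying Assumption 1, conditionally independent across agents, such that $\mathbb P(d(x_t,\Lambda)\to0)>0$ from every initial point.*

### 4.3 Implications and Interpretation

The table summarizes the worst case in each regime.

| Step-sizes | $C^\infty$ or Hölder Hessians | All $C^2$ costs |
|---|---|---|
| $ct^{-\eta}$, $0<\eta<1$ | avoidance | avoidance |
| $c/t$ | avoidance | capture |
| arbitrary Robbins–Monro | capture | capture |

Both counterexamples meet the remaining hypotheses of the stochastic setting of [1]. Their fields are globally Lipschitz. Their step-sizes are square-summable; for Theorem 6 this follows from (2) and the proof of Corollary 7. Their iterates are almost surely bounded, because $\omega(x)-x$ is bounded and $\sum\gamma_tw_{t+1}$ converges.

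One of the guiding questions of [1] is whether all attractors of the learning dynamics are equilibria of the game. In our examples they are. The agents may nevertheless circulate forever near a set that contains no critical point.

## 5. Discussion and Future Directions

### 5.1 Links with Prior Work

The arguments of [2, 4, 6, 7] follow the distance from the iterate to an invariant manifold. We replace that manifold with a comparison between the noise scale and the width of an escape route. This uses the classical bounded-distortion method of hyperbolic dynamics, and it explains why the integral $I$ appears.

Ruelle [14] and Kifer [15] studied the selection of attractors under small noise of fixed size. Condition $(\star)$ identifies how quickly the noise may vanish. Proposition 9 is in the spirit of chaos control by small perturbations [16], with the added constraint that each perturbation is unbiased and nondegenerate.

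### 5.2 Open Questions

Our avoidance theorem needs a one-dimensional dominant direction. We do not know whether $(\star)$ suffices for every non-attracting basic set in higher dimensions. It would also be useful to estimate the escape time when $(\star)$ holds, since a long chaotic transient may be as harmful in practice as capture.

## Appendix A. Proofs of the Main Results

Unnumbered constants $c,C>0$ may change from line to line.

### A.1 Completing the Game

*Proof of Proposition 4.* We first construct a Lyapunov function near $\Lambda$. Put $V_0(u,v)=d(v,K')-d(u,K)$. Near $K\times K'$, equation (5) gives
$$V_0\circ P-V_0\le-\tfrac34d(v,K')-d(u,K).$$
At the point reached from $(u,v,0)$ after time $\theta\in[0,1]$, define
$$V=(1-\theta)V_0(u,v)+\theta V_0(P(u,v)).$$
This is a Lipschitz function on a neighborhood $N$ of $\Lambda$. It decreases along the flow at a rate bounded away from zero on each compact subset of $N\setminus\Lambda$.

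Choose open sets $\Lambda\subset N_1\Subset N_2\Subset N_3\Subset N_4\Subset N$, and a smooth cutoff $\chi$ equal to one on $N_1$ and supported in $N_2$. Replace $V$ and $f_1$ by
$$\chi V+(1-\chi)\tilde V\qquad\text{and}\qquad\chi f_1+(1-\chi)\tilde f_1,$$
where tildes denote mollifications. Let $\omega^1$ be $\omega^0$ with its first component replaced by the new $\partial_uf_1$.

As the mollification radius tends to zero, $\tilde V\to V$ uniformly with bounded gradient, and $\omega^1\to\omega^0$ uniformly on $\overline{N_4}$. Continuity of $\omega^0$ also gives $\nabla\tilde V\cdot\omega^0\ge c-o(1)$ on $\overline{N_4}\setminus N_1$. For a small radius, therefore, $\nabla V\cdot\omega^1\ge c/2$ almost everywhere on this shell. By Fubini's theorem and continuity, $V$ decreases strictly along every orbit there. Both $V$ and $\omega^1$ are now smooth outside $N_2$.

Extend $V$ from a neighborhood of $\overline{N_3}$ to $\mathbb R^3$ so that it equals $|x|^2/2$ outside a ball and is a smooth Morse function outside $N_2$. This is possible because $V$ has no critical points in $\overline{N_4}\setminus N_2$. Take a cutoff $\chi'$ equal to one near $\overline{N_2}$ and supported in $N_3$, and set
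$$\omega=\chi'\omega^1+(1-\chi')\nabla V .$$
Then $\omega=\omega^0$ on $N_1$, and $\omega(x)=x$ outside a ball. The functions $\omega_1-\partial_u(\chi'f_1)$, $\omega_2$, and $\omega_3$ are smooth. Integrating each in the corresponding player's variable, and adding $\chi'f_1$ for player 1, gives costs with the required regularity.

The function $V$ decreases strictly along all orbits except those in $\Lambda$ and finitely many equilibria. An attractor is connected and $V$ is constant on it, so it is one of these equilibria or a subset of $\Lambda$. No subset of $\Lambda$ is Lyapunov stable, because $K$ has empty interior and $P$ at least doubles $d(u,K)$. At an attracting equilibrium, $D\omega=D^2V\succ0$. Its diagonal entries are positive, so the point is a differential Nash equilibrium. ∎

### A.2 The Noise Accumulated over One Window

Fix $T>0$, put $g=\varphi_T$, and define
$$t_k=\min\{t:\tau_t\ge kT\},\qquad X_k=x_{t_k},\qquad\mathcal G_k=\mathcal F_{t_k},\qquad\epsilon_k=\sqrt{\gamma_{t_k}} .$$
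Assumption 2 gives $1\le\gamma_t/\gamma_{t+1}\le1+B\gamma_t$. Hence, for large $k$,
$$\epsilon_{k+1}\le\epsilon_k\le e^{B(T+1)/2}\epsilon_{k+1}.\tag{6}$$
By (2) and (6), condition $(\star)$ is equivalent to $\liminf_k I(\epsilon_k)/\log k=0$.

For $t_k\le t\le t_{k+1}$, let $\bar x_t=\varphi_{\tau_t-\tau_{t_k}}(X_k)$. Define $\xi_{k+1}$ and $\zeta_{k+1}$ by
$$X_{k+1}=g(X_k)+\epsilon_k\xi_{k+1},\qquad \zeta_{k+1}=|\xi_{k+1}|+\epsilon_k^{-1}\max_{t_k\le t\le t_{k+1}}|x_t-\bar x_t| .$$

**Lemma 10.** *Let $\omega$ be $C^1$ with compact support and $|\omega|,\|D\omega\|\le L$. Let Assumptions 1 and 2 hold, and fix $R>0$. There are $C_0\ge1$ and $p>0$ such that, for all large $k$:*

*(a) $\mathbb E[\zeta_{k+1}^2\mid\mathcal G_k]\le C_0$;*

*(b) $\mathbb P(|\xi_{k+1}-y|\le1\mid\mathcal G_k)\ge p$ for every $\mathcal G_k$-measurable $y$ with $|y|\le R$.*

*The constant $C_0$ depends only on $L,T,B,\sigma$, and $p$ depends only on these and $b,R$. The threshold for $k$ is uniform over noise processes with the given $\sigma,b$.*

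*Proof.* Condition on $\mathcal G_k$ and let $\Delta_t=x_t-\bar x_t$. The window has length $T+O(\epsilon_k^2)$, its step-sizes are comparable to $\epsilon_k^2$, and $\bar x_{t+1}=\bar x_t-\gamma_t\omega(\bar x_t)+O(\gamma_t^2)$. Gronwall's inequality gives
$$\max_t|\Delta_t|\le C\max_t\Big|\sum_{s=t_k}^{t-1}\gamma_sw_{s+1}\Big|+C\epsilon_k^2 .$$
Doob's inequality now proves (a).

For (b), linearize the recursion for $\Delta_t$ along $\bar x_t$. This gives
$$\xi_{k+1}=M+\mathrm{rem},\qquad M=-\epsilon_k^{-1}\sum_{t=t_k}^{t_{k+1}-1}\gamma_t\Phi_tw_{t+1}.$$
Each $\Phi_t$ is a product of matrices $\mathrm{Id}-\gamma_sD\omega(\bar x_s)$. It is therefore $\mathcal G_k$-measurable, and $\|\Phi_t^{\pm1}\|\le C$. Since $D\omega$ is uniformly continuous, (a) implies that $\mathrm{rem}\to0$ in probability, uniformly in the past and the noise process.

Split the window into $q$ consecutive blocks, each of total step-size between $T/2q$ and $2T/q$. Let $M'$ be one block's contribution to $M$. Condition on the start of that block and fix a unit vector $e$. Then $\mathbb E|M'|^2\le C/q$.

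The variable $Z=e\cdot M'$ is a sum of $n\le C/(q\epsilon_k^2)$ martingale differences $\delta_t$, each with $\mathbb E|\delta_t|\ge c\gamma_t/\epsilon_k$. Burkholder's inequality (F2) and Cauchy–Schwarz give
$$\|Z\|_{3/2}\ge c\,\mathbb E\Big(\sum\delta_t^2\Big)^{1/2}\ge\frac c{\sqrt n}\sum\mathbb E|\delta_t|\ge\frac c{\sqrt q}.$$
Since $\mathbb E|Z|^{3/2}\le(\mathbb E|Z|\,\mathbb EZ^2)^{1/2}$, it follows that $\mathbb EZ^+=\frac12\mathbb E|Z|\ge c/\sqrt q$. The Paley–Zygmund and Chebyshev inequalities then yield $c',C',p_0>0$, independent of $q$, with
$$\mathbb P\big(e\cdot M'\ge c'/\sqrt q,\ \ |M'|\le C'/\sqrt q\big)\ge p_0 .\tag{7}$$

At the start of each block, let $e$ point from the current partial sum of $M$ toward $y$, and let $r$ be the distance between them. On the event in (7), the new distance $r'$ satisfies $r'^2\le r^2-2c'r/\sqrt q+C'^2/q$. Consequently
$$r'\le\max\{r-c'/(2\sqrt q),\ C''/\sqrt q\},\qquad C''=C'+C'^2/c' .$$
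Choose $q$ with $c'\sqrt q/2\ge R$ and $C''/\sqrt q\le\frac12$. With probability at least $p_0^q$ all blocks succeed, and then $|M-y|\le\frac12$. Take $p=p_0^q/2$. ∎

### A.3 Proof of Avoidance

**Lemma 11.** *Let $\omega$ have compact support and satisfy $\|D\omega(x)-D\omega(y)\|\le C\mu(|x-y|)$. Let $\Lambda$ be a strict saddle set. There are $T,\rho,C_1>0$ with the following property.*

*For all small $\epsilon>0$ and all $z$ with $d(z,\Lambda)<\rho/2$, the map $g=\varphi_T$ has an orbit $y_0,\dots,y_n$ with $|y_0-z|\le\epsilon$ and $d(y_n,\Lambda)\ge\rho$. Moreover, if $0\le j<n$ and points $z_j,\dots,z_n$ satisfy*
$$|z_j-y_j|+\sum_{i=j}^{n-1}2^{j-i}|z_{i+1}-g(z_i)|\le2^j\epsilon\,e^{-C_1(1+I(\epsilon))},\tag{8}$$
*then $|z_n-y_n|\le\rho/2$.*

*Proof.* **(a) Cones.** Extend $E$ continuously to a neighborhood of $\Lambda$. Let $\mathcal C_\alpha(x)$ be the set of nonzero vectors making an angle at most $\alpha$ with $E(x)$. Let $U_\rho$ be the open $\rho$-neighborhood of $\Lambda$.

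For small $\alpha,\rho$ and large $\ell$, no $C^1$ curve of length $\ell$ in $U_\rho$ is tangent to $\mathcal C_\alpha$. Otherwise, Arzelà–Ascoli would give a locally uniform limit $\mathbb R\to\Lambda$ of unit-speed curves whose angles with $E$ tend to zero. On a short parameter interval, their tangents stay close to one of the two continuous unit fields spanning $E$. The limit is therefore an integral curve of $E$, contrary to Definition 2.

Shrink $\alpha$ so that $4\alpha$ is less than both $\pi/4$ and the minimum angle between $E$ and $F$. On $\Lambda$, lines in $\mathcal C_{4\alpha}$ are graphs over $E$ with bounded slopes, and $D\varphi_T$ contracts these slopes by a factor $O(e^{-\lambda T})$. Choose $T$ large and then $\rho\le\ell$ small. By continuity, for $x\in U_\rho$:

- $Dg(x)$ maps $\mathcal C_{3\alpha}(x)$ into $\mathcal C_\alpha(g(x))$;
- it at least doubles the length of each vector in $\mathcal C_{3\alpha}(x)$;
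- it contracts angles between lines in $\mathcal C_{3\alpha}(x)$ by a factor of at least two.

The variational equation and the concavity of $\mu$ show that $Dg$ has modulus $C\mu$.

**(b) An escaping orbit.** Let $\Gamma_0$ be a segment of length $\epsilon$ starting at $z$ in direction $E(z)$, and put $\Gamma_i=g^i(\Gamma_0)$. While these curves remain in $U_\rho$, they are tangent to $\mathcal C_\alpha$ and their lengths $\ell_i$ at least double. So there is a first $n\ge1$ with $\Gamma_n\not\subset U_\rho$, and
$$2^{n-1}\epsilon<\ell,\qquad\ell_i\le\ell\,2^{i+1-n}\quad(i<n),\qquad\ell_n\le C .$$
Comparison with an integral gives
$$\sum_{i<n}\mu(\ell\,2^{i+1-n})\le C(1+I(\epsilon)).\tag{9}$$
Choose $y_0\in\Gamma_0$ with $y_n=g^n(y_0)\notin U_\rho$. Let $\kappa_i\ge2$ be the factor by which $g$ stretches $\Gamma_i$ at $y_i$.

**(c) Distortion.** Take two points of $\Gamma_0$, and let $\vartheta_i$ be the angle between the tangent lines at their $i$th images. Then $\vartheta_0=0$ and
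$$\vartheta_{i+1}\le\vartheta_i/2+C\mu(\ell_i).$$
If $\ell_i$ is below a fixed threshold, this follows from (a), because both tangents lie in the cone $\mathcal C_{3\alpha}$ of either point. Otherwise $\mu(\ell_i)$ is bounded below and the inequality is trivial.

The logarithms of the two stretch factors differ by at most $C(\vartheta_i+\mu(\ell_i))$. Sum this over $i$, use (9), and compare with the average total stretch $\ell_n/\epsilon$. We obtain
$$\kappa_0\cdots\kappa_{n-1}\le\epsilon^{-1}e^{C(1+I(\epsilon))}.\tag{10}$$

For $i<l\le n$, let $A=Dg^{l-i}(y_i)$ and let $e$ be a unit tangent to $\Gamma_i$ at $y_i$. The ball of radius $\sin\alpha$ about $e$ lies in $\mathcal C_{3\alpha}(y_i)$. Its image is connected, so it lies in one half of $\mathcal C_\alpha(y_l)$. For any unit vector $e'$, the vectors $A(e\pm e'\sin\alpha)$ therefore have nonnegative inner product. This says that $|Ae'|\sin\alpha\le|Ae|$, and so
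$$\|Dg^{l-i}(y_i)\|\le C\kappa_i\cdots\kappa_{l-1}.\tag{11}$$

**(d) Stability of the escape.** Let $\eta$ be the left side of (8). Put $r_i=|z_i-y_i|$ and $\Pi_l=\kappa_j\cdots\kappa_{l-1}\ge2^{l-j}$. The error in linearizing $g$ at $y_i$ is at most $C\mu(r_i)r_i$. Variation of constants and (11) give
$$\frac{r_l}{\Pi_l}\le C\eta+C\sum_{i=j}^{l-1}\mu(r_i)\frac{r_i}{\Pi_i}\qquad(j\le l\le n).$$
Suppose $r_i\le\frac\rho22^{i-n}$ for $j\le i<l$. By Gronwall's inequality, (9), and (10),
$$r_l\le\eta\,\Pi_l\,e^{C(1+I(\epsilon))}\le\eta\,2^{-j}2^{l-n}\epsilon^{-1}e^{C(1+I(\epsilon))}.$$
If $C_1$ is large enough, (8) makes this at most $\frac\rho22^{l-n}$. Induction up to $l=n$ completes the proof. ∎

*Proof of Theorem 5.* Multiply $\omega$ by a cutoff equal to one near $\Lambda$. A trajectory converging to $\Lambda$ coincides with the cut-off recursion restarted at a sufficiently late time with the same noise. There are countably many restart times, so we may assume that Lemmas 10 and 11 apply.

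Take $T,\rho$ from Lemma 11. It suffices to show that, for each $k_0$, the event
$$\mathcal E=\{d(X_k,\Lambda)<\rho/2\text{ for all }k\ge k_0\}$$
is null. Apply Lemma 10 with $R=\mathrm{Lip}(g)\,e^{B(T+1)/2}$.

By $(\star)$, there is a sequence of integers $N\to\infty$ along which $I(\epsilon_N)=o(\log N)$. For such $N$ put $j=\lceil C_2(1+I(\epsilon_N))\rceil$, where $C_2$ is a large constant. We claim that, for large $N$ and $N/2\le k\le N$,
$$\mathbb P\Big(\mathbb P(\mathcal E\mid\mathcal G_{k+j})\le\tfrac12\ \Big|\ \mathcal G_k\Big)\ge p^j.\tag{12}$$

Condition on $\mathcal G_k$. The claim is trivial if $d(X_k,\Lambda)\ge\rho/2$. Otherwise take the orbit from Lemma 11 with $z=X_k$ and $\epsilon=\epsilon_k$. Apply Lemma 10(b) successively with targets $(y_{i+1}-g(X_{k+i}))/\epsilon_{k+i}$. With probability at least $p^j$,
$$|X_{k+i+1}-y_{i+1}|\le\epsilon_{k+i}\qquad\text{for }0\le i<\min\{j,n\}.$$
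By (6), each success ensures that the next target has norm at most $R$.

If $n\le j$, this event already excludes $\mathcal E$. If $n>j$, take $z_i=X_{k+i}$ in (8). By Lemma 10(a), the left side of (8) has conditional expectation at most $C\epsilon_k$ given $\mathcal G_{k+j}$. Since $I(\epsilon_k)\le I(\epsilon_N)$, the right side is at least $2C\epsilon_k$ when $C_2$ is large. By Markov's inequality, (8) holds with conditional probability at least $\frac12$. In that case $d(X_{k+n},\Lambda)\ge\rho/2$, which proves (12).

Now use (12) at indices spaced $j$ apart in $[N/2,N]$. The probability that all these attempts fail is at most $(1-p^j)^{\lfloor N/(2j)\rfloor}$. This tends to zero because $j=o(\log N)$. Thus, almost surely, $\mathbb P(\mathcal E\mid\mathcal G_k)\le\frac12$ infinitely often. By Lévy's zero-one law these conditional probabilities converge to $\mathbf 1_{\mathcal E}$, so $\mathbb P(\mathcal E)=0$. ∎

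### A.4 Proof of Capture

Take $T=1$ and suppose that $(\star)$ fails. Then for some $c_0>0$ and all large $k$,
$$I(\epsilon_k)\ge c_0\log k.\tag{13}$$
By (2), $\epsilon_k$ decays faster than every power of $k$. By (6) it decays at most exponentially, so (2) and (13) also give $I(2^{-n})\ge c\log n$ for large $n$.

**The map $h$.** We use a quantitative form of Bowen's construction [11]. For a large parameter $A\ge1/\mu(1)$, define
$$\beta_n=\min\{1,A\mu(4^{-n})\},\qquad a_n=\prod_{i=0}^n(1+\beta_i)^{-1},\qquad a_{-1}=1 .$$
We have $\sum_{i\le n}\mu(4^{-i})\ge I(2^{-n})/2$ and $\log(1+\beta_i)\ge\beta_i/2$, and only finitely many $\beta_i$ are truncated. Hence
$$a_n\le C_A\exp\big(-\tfrac A4I(2^{-n})\big).\tag{14}$$
So $\sum_{n\ge0}a_n$ is finite for large $A$. By dominated convergence it tends to $\sum_{n\ge0}2^{-n-1}=1$ as $A\to\infty$. Take $A$ large enough that the sum is at most $\frac32$.

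Call $[-1,1]$ the interval of level $0$. From the middle of each level-$n$ interval remove an open *gap of level $n$*, of length $2^{-n}a_n$. This leaves two intervals of level $n+1$. Level-$n$ intervals have length
$$2^{-n}\Big(2-\sum_{i=0}^{n-1}a_i\Big)\ge2^{-n-1}.\tag{15}$$
Let $G_n$ be the union of the level-$n$ gaps, and let $K$ be the set that remains after all removals.

Set $h(0)=0$ and $h'=2$ outside the gaps. On a level-$n$ gap, let $h'-2$ be the symmetric tent function of height $4\beta_n$ that vanishes at the endpoints. Then $h$ is odd and $2\le h'\le6$.

Such a gap has length $l\ge4^{-n}/2$, so $\beta_n\le2A\mu(l)$. At two of its points a distance $r$ apart, the values of $h'$ differ by at most $8\beta_nr/l\le16A\mu(r)$, by concavity. Passing through gap endpoints gives the global modulus $32A\mu$.

The image of a level-$n$ gap has length $2(1+\beta_n)2^{-n}a_n=2^{1-n}a_{n-1}$. For $n\ge1$, the image of a level-$n$ interval therefore has length
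$$2^{1-n}\Big(|K|+\sum_{i\ge n-1}a_i\Big),$$
which is the length of a level-$(n-1)$ interval. It follows that $h(G_0)=(-1,1)$ and $h(1)=3$. It also follows that $h_\pm$ carries the intervals and gaps inside $J_\pm$ onto those of the preceding level. Thus (3) holds, and $K$ is the Cantor set of Section 3.2.

*Proof of Theorem 6.* We study (1) with the field $\omega^0$. We show that, with high probability, the iterates converge to $\Lambda$ without leaving a prescribed neighborhood of it. The recursion for the completed game, driven by the same noise, then follows the same trajectory.

**(a) Constants and initial condition.** Take $C_0$ from Lemma 10, put $R_0=\sqrt{24C_0}$, and take $p$ for $R=2R_0+1$. Define
$$\varrho=\max\{\tfrac56,1-\tfrac p2\},\qquad Q=2e^B,\qquad\nu=3+\frac{3\log Q}{\log(1/\varrho)},\qquad c_1=\frac{\log2}{2\log Q}.$$
None of these depends on $A$, because the bounds on $\omega^0$ and $D\omega^0$ do not. Increase $A$ so that $Ac_0c_1/4>\nu$. Finally, take $k_*$ large and put $t_*=t_{k_*}$.

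Let $(u^*,v^*)\in K\times K'$ be a period-two point of $P$. Its itinerary alternates between $J_+$ and $J_-$. Inside its interval of level $n+1$, the point $u^*$ therefore lies in one of the two middle intervals of level $n+3$. By (15),
$$d(u^*,G_n)\ge2^{-n-4}\quad(n\ge0),\qquad|u^*|\le1-2^{-4}.\tag{16}$$
Let $O$ be the ball of radius $\epsilon_{k_*}$ about the point $(u^*,v^*,0)$. We condition throughout on $\mathcal G_{k_*}$, with $X_{k_*}\in O$. By Lemma 10(a), the event
$$\mathcal A=\{\zeta_{k+1}\le k\text{ for all }k\ge k_*\}$$
has probability at least $1-2C_0/k_*$.

**(b) How an escape must occur.** Write $X_k=(u_k,v_k,\theta_k)$. Call $k$ *safe* if $|v_k|\le3$, $|\theta_k|\le\frac1{10}$, and $u_k$ lies in $J_+$ or $J_-$ at distance at least $k^{-\nu}$ from its endpoints. The index $k_*$ is safe. At a safe index, (5) applies and
$$u_{k+1}=h_\pm(u_k)+\epsilon_k\xi_{k+1}^{(1)},\tag{17}$$
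where $\xi^{(1)}$ is the first component of $\xi$.

On $\mathcal A$, the errors in $v$ and $\theta$ are $O(k\epsilon_k)$. Their sum over $k\ge k_*$ is small, so neither coordinate can cause the first unsafe index. After a safe index we also have
$$|u_{k+1}|\le1-2k^{-\nu}+k\epsilon_k\le1-k^{-\nu}.$$

Let $\mathcal B_N$ be the event that $\mathcal A$ holds and $N$ is the first unsafe index. On $\mathcal B_N$ we must then have $d(u_N,G_0)\le N^{-\nu}$. The inverse branches are $\frac12$-Lipschitz and map $G_n$ into $G_{n+1}$. Backward induction in (17) gives
$$d(u_k,G_{N-k})\le2^{k-N}N^{-\nu}+N\epsilon_k\qquad(k_*\le k\le N)\quad\text{on }\mathcal B_N.\tag{18}$$

**(c) The windows that decide an escape at $N$.** Fix $N>k_*$ and put $r_k=2^{N-k}\epsilon_k$. By (6), $1/Q\le r_{k+1}/r_k\le\frac12$. Also $r_N=\epsilon_N<N^{-2\nu}$. Let $k_0$ be the first $k\ge k_*$ with $r_k\le N^{-2}$.

If $k_0=k_*$, then on $\mathcal B_N$ inequality (18) would give
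$$d(u^*,G_{N-k_*})\le2^{k_*-N}(N^{-\nu}+N^{-1}+N^{-2}).$$
This contradicts (16), so $\mathcal B_N$ is empty.

Suppose instead that $k_0>k_*$. Set $j=\lceil3\log N/\log(1/\varrho)\rceil$ and $k_1=k_0+j$. Then
$$r_{k_1}\ge N^{-2}Q^{-j-1}\ge N^{-\nu}.$$
In particular, $n=N-k_1$ is positive. Moreover $Q^n\epsilon_N\ge r_{k_1}\ge\sqrt{\epsilon_N}$, which gives $2^{-n}\le\epsilon_N^{c_1}$. By (2), (13), (14), and the choice of $A$, we have $a_n\le N^{-\nu}$ when $k_*$ is large.

Define $Z_0=\{0\}$ and $Z_{l+1}=h_+^{-1}Z_l\cup h_-^{-1}Z_l$. The set $Z_l$ has one point in each level-$l$ gap. By (15), its points are at least $2^{-l-1}$ apart. Put
$$d_k=d(u_k,Z_{N-k})/\epsilon_k,\qquad W_k=\min\{1,R_0/d_k\}.$$
On $\mathcal B_N$, inequality (18) yields
$$d_{k_1}\le\frac{a_n+N^{-\nu}}{r_{k_1}}+N\le2N,\qquad\text{so}\qquad W_{k_1}\ge\frac1{2N}.\tag{19}$$

**(d) An escape at $N$ is unlikely.** We claim that if $k$ is safe and $k_0\le k<k_1$, then
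$$\mathbb E[W_{k+1}\mid\mathcal G_k]\le\varrho W_k.\tag{20}$$

First suppose $d_k\ge R_0$. Equation (17) and the contraction of the inverse branches give $d_{k+1}\ge2d_k-|\xi_{k+1}|$. Hence $d_{k+1}\ge\frac32d_k$ except with probability at most $4C_0/d_k^2\le W_k/6$. The expectation is then at most $(\frac23+\frac16)W_k$.

Now suppose $d_k<R_0$, so that $W_k=1$. The points of $Z_{N-k-1}$ are at least $2^{k-N}\ge N^2\epsilon_k$ apart. Within distance $R\epsilon_k$ of $h_\pm(u_k)$ there is consequently a point at distance at least $R\epsilon_k$ from that set. Lemma 10(b) gives $d_{k+1}\ge R-1=2R_0$ with probability at least $p$. The expectation is then at most $1-p/2$, and (20) follows.

Iterating (20) on the event that all earlier indices are safe, and using (19), we obtain
$$\mathbb P(\mathcal B_N)\le2N\varrho^j\le2N^{-2}.$$
With probability at least $1-(2C_0+2)/k_*$, therefore, $\mathcal A$ holds and every index is safe.

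**(e) Convergence.** On this event, backward contraction in $u$ and forward contraction in $v$ give
$$d(u_k,K)\le\sum_{i\ge k}2^{k-i-1}\,i\epsilon_i,\qquad d(v_{k+1},K')\le\tfrac14d(v_k,K')+Ck\epsilon_k .$$
Since $K\times K'\times[-\frac1{10},\frac1{10}]\subset\Lambda$, the distance $d(X_k,\Lambda)$ tends to zero and is uniformly small when $k_*$ is large. The bound on $\zeta_{k+1}$ extends both conclusions to all $t\ge t_*$.

Finally, Gaussian noise satisfying Assumption 1 is nondegenerate, so it places $x_{t_*}$ in $O$ with positive probability from every initial point. ∎

### A.5 Proofs of the Remaining Results

*Proof of Corollary 7.* We first show that $\sum\gamma_t^{1+\delta}<\infty$ for every $\delta>0$ if and only if
$$\log\tau_t=o(\log(1/\gamma_t)).\tag{21}$$
If the sums are finite, eventual monotonicity of $\gamma_t$ shows that $\tau_t\gamma_t^\delta$ is bounded for every $\delta$, which gives (21). Conversely, (21) gives $\gamma_t^\delta\le\tau_t^{-2}$ eventually, and $\sum\gamma_t/\tau_t^2$ converges.

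A $C^2$ game has some modulus near any compact set. If (21) fails, (2) shows that $(\star)$ holds for that modulus, and Theorem 5 applies. If (21) holds, taking a concave majorant gives a modulus with $\mu(\gamma_t)\ge\log\tau_t/\log(1/\gamma_t)$ for large $t$. Then $I(\gamma_t)\ge\log\tau_t$, and Theorem 6 applies. This proves part 1.

For a Hölder modulus, $I$ is bounded, which proves part 2. For $\gamma_t=c/t$ we have $\log\tau_t\sim\log\log(1/\gamma_t)$, and integrating $\mu(r)/r$ proves part 3. ∎

*Proof of Corollary 8.* By (F3), the limit set lies in one of the finitely many equilibria or basic sets. In dimension three, a basic set with unstable dimension zero is an attracting cycle, and one with unstable dimension two is a repelling cycle. Fact (F4) excludes the unstable equilibria and cycles. Proposition 3 and Theorem 5 exclude the remaining non-attractors. ∎

*Proof of Proposition 9.* Take $h(u)=3u$. Then $K$ consists of the sums $\sum_{i\ge1}2s_i3^{-i}$ with $s_i=\pm1$. Let $Y_n$ be the set of points $c\pm\frac123^{-n}$, where $c$ ranges over the sums $\sum_{i=1}^n2s_i3^{-i}$. Since $\frac12=\frac23-\frac16$ and $\frac56=\frac23+\frac16$, we have
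$$Y_n\subset Y_{n+1}\subset K,\qquad c\pm\tfrac563^{-n}\in Y_{n+1}.$$
The first component of $P$ maps $Y_{n+1}$ onto $Y_n$.

Start with the step-sizes $1/(4t)$ and their unit windows, for which $\epsilon_k=O(e^{-2k})$. Immediately before window $k$, insert one extra step of size $3^{-k}$. The resulting sequence satisfies the Robbins–Monro conditions.

Use independent standard Gaussian errors, with one exception. Suppose that just before the $k$th extra step, $u$ is within $\frac163^{-k}$ of a point $c\pm\frac123^{-k}\in Y_k$. Then give player 1 the mean-zero, two-valued error $w$ for which
$$u-3^{-k}w\in\{c-\tfrac563^{-k},\ c+\tfrac563^{-k}\}.$$
The two values of $w$ have opposite signs and magnitudes in $[\frac16,\frac32]$. Hence $\mathbb E[(\pm w)^+]\ge\frac1{12}$, and Assumption 1 holds.

Work with $\omega^0$ as before. Start just before a late extra step $k_*$, in a small ball about a point of $Y_{k_*}\times K'\times\{0\}$. With probability $1-O(1/k_*)$, for every $k\ge k_*$ we have $\zeta_{k+1}\le k$ and the Gaussian errors in the $k$th extra step have size at most $k$.

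On this event, the perturbations of $v$ and $\theta$ are $O(k3^{-k})$. Thus $v$ stays close to $K'$, and each extra step occurs where $|\theta|\le\frac1{10}$. There player 1's gradient vanishes, so the extra step puts $u$ exactly in $Y_{k+1}\subset Y_{k+2}$. After the following window,
$$d(u,Y_{k+1})\le k\epsilon_k\le\tfrac163^{-k-1},$$
because $e^2>3$. By induction, the iterates remain near $\Lambda$ and converge to it. The earlier Gaussian steps reach the starting ball with positive probability from every initial point. ∎

### A.6 Classical Results

**(F1)** A basic set of a $C^1$ flow that contains a local strong unstable manifold of one of its points is an attractor [12, Section 5].

**(F2)** For real martingale differences $\delta_t$ and $1<p<\infty$, one has $\|\sum\delta_t\|_p\ge c_p\|(\sum\delta_t^2)^{1/2}\|_p$ [17].

**(F3)** Suppose $\omega$ is Lipschitz, the step-sizes are Robbins–Monro, the noise is a martingale difference sequence with bounded conditional variance, and the iterates are almost surely bounded. Then their limit set is almost surely nonempty, connected, invariant, and contained in the chain recurrent set [5].

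**(F4)** Suppose $\omega\in C^2$, $\gamma_t=ct^{-\eta}$ with $\frac12<\eta\le1$, and the noise is uniformly bounded and satisfies Assumption 1. Then convergence to a given unstable hyperbolic equilibrium or cycle has probability zero ([2, Theorem 1], [4, Theorem 2.1], [6, Theorem 9.1]).

Facts (F3) and (F4) are used only for Corollary 8.

## References

[1] E. Mazumdar, L. J. Ratliff, and S. S. Sastry. On gradient-based learning in continuous games. *SIAM J. Math. Data Sci.* 2, 2020. arXiv:1804.05464.

[2] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[3] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 1996.

[4] M. Benaïm and M. W. Hirsch. Dynamics of Morse–Smale urn processes. *Ergodic Theory Dynam. Systems* 15, 1995.

[5] M. Benaïm. A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.* 34, 1996.

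[6] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[7] O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

[8] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

[9] Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*, 2021.

[10] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[11] R. Bowen. A horseshoe with positive measure. *Invent. Math.* 29, 1975.

[12] R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.

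[13] J. F. Alves and V. Pinheiro. Topological structure of (partially) hyperbolic sets with positive volume. *Trans. Amer. Math. Soc.* 360, 2008.

[14] D. Ruelle. Small random perturbations of dynamical systems and the definition of attractors. *Comm. Math. Phys.* 82, 1981.

[15] Y. Kifer. *Random Perturbations of Dynamical Systems.* Birkhäuser, 1988.

[16] E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. *Phys. Rev. Lett.* 64, 1990.

[17] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
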